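# A Short Proof of the Minimax Prediction Bound for Tree Ising Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fitted graphical model gives reliable predictions when its low-order marginals are close to the true ones. Bresler and Karzand showed that for an Ising model on a known tree with $p$ nodes, moment matching from $80\eta^{-2}\log(p/\delta)$ samples estimates every marginal of every order $k$ to within $\sqrt{k}\,\eta$, with probability $1-\delta$. We give a short proof based on one observation: conditionally on the estimate, each sample is distributed according to the estimate. Apart from this, the proof uses only Jensen's inequality and three basic properties of the KL divergence. It lowers the constant from 80 to 2, and it extends to models with external fields.**

## I. Introduction

A graphical model is usually fitted once and then queried many times. Each query asks for the posterior of one variable given a few others, so it depends only on a low-order marginal. The quality of an estimate $Q$ of a distribution $P$ is therefore measured in [4], [5] by the local total variation

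$$\mathcal L^{(k)}(P,Q)=\max_{|\mathcal S|\le k} d_{\mathsf{TV}}(P_{\mathcal S},Q_{\mathcal S}),\tag{I.1}$$

where $P_{\mathcal S}$ and $Q_{\mathcal S}$ are the marginals on the set of nodes $\mathcal S$. The models considered here are Ising models without external field on a known tree $\mathsf T=(\mathcal V,\mathcal E)$ with $p\ge2$ nodes:

$$P(x)\propto\exp\Big(\sum_{(i,j)\in\mathcal E}\theta_{ij}x_ix_j\Big),\qquad x\in\{-1,+1\}^p .\tag{I.2}$$

Let $Q$ be the model whose edge correlations match those of $n$ samples from $P$. Bresler and Karzand [5, Theorem IV.1] proved that if $n>80\eta^{-2}\log(p/\delta)$, then with probability at least $1-\delta$ we have $\mathcal L^{(k)}(P,Q)\le\sqrt k\,\eta$ for all $k$, whatever the interaction strengths. The difficulty is that a correlation under $Q$ is a product of as many as $p-1$ estimated edge correlations, each with its own error.

**Motivating Question:** Can one see that these errors do not accumulate without analyzing the product?

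The proof in [5] writes the product along a path of length $t$ as an average of $n^{t-1}$ cyclically shifted sample means. It compares moment generating functions to obtain a Bernstein inequality. This is converted into multiplicative bounds, in two regimes, on the entries of the pairwise marginals, and then by a case analysis into Hellinger bounds. Finally, a subadditivity theorem for the squared Hellinger distance is proved and applied on the subtree spanned by $\mathcal S$.

We keep the passage to this subtree and the union bound over pairs, and need none of the other steps. The intuition is as follows. Given $Q$, each sample has distribution $Q$. Conditioning on an error of $Q$ in a fixed direction therefore moves the distribution of all $n$ samples away from $P$, and only an event of exponentially small probability can do that. The length of the path plays no role. Moreover, the argument bounds the error directly in KL divergence, which adds over disjoint paths, so no conversion is needed to pass from pairs to larger sets.

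### A. Related work

The closest work is [5], which contains the only earlier proof of the theorem that we know of. It credits the cyclic-shift proof of its product lemma to Koehler and Boix, and adapts Hellinger subadditivity from Daskalakis and Pan [8]. Products of empirical distributions had been treated with cyclic shifts by Babichenko, Barman and Peretz [1], and with random permutations by Devanur, Huang and Psomas [9]. Averaging of this kind goes back to Hoeffding [10].

Both ingredients of our concentration step are known. Lemma IV.4 expresses the symmetry used in [1], [9] as a conditional distribution. It is a version of the fact that, in decomposable models, the maximum likelihood estimate is the conditional expectation of the empirical distribution given the sufficient statistics; see Mano [11, Lemma 2.5 and Theorem 2.9]. The idea of bounding the probability of an event through the conditional law of one sample is due to Csiszár [7], who applied it to the empirical distribution and convex sets; see also [2]. Our contribution is to observe that the first fact makes Csiszár's argument apply to the fitted model $Q$, and that the theorem follows. Both ingredients are proved below.

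The same loss is studied for an unknown tree in [3], [4], where passing from pairs to sets of size $k$ costs a factor $k2^k$. Choo et al. [6] obtain a factor of order $k^2$ for the $k$ leaves of a common tree. These comparisons start from additive errors in the correlations and do not give the factor $\sqrt k$.

## II. Model and Notation

For $\mu\in[-1,1]^{\mathcal E}$, let

$$P^{\mu}(x)=\frac12\prod_{e=(i,j)\in\mathcal E}\frac{1+\mu_ex_ix_j}{2}.\tag{II.1}$$

The model (I.2) is $P^\mu$ with $\mu_e=\tanh\theta_e$. We call $Y_e=X_iX_j$ the *sign* of the edge $e=(i,j)$. For any node $s$, the map $X\mapsto(X_s,(Y_e)_{e\in\mathcal E})$ is a bijection of $\{-1,+1\}^p$. Hence (II.1) is equivalent to the following statement:

$$X_s\text{ and the signs }Y_e\text{ are mutually independent,}\quad X_s\text{ is uniform,}\quad \mathbb E\,Y_e=\mu_e.\tag{II.2}$$

*a) Estimation:* Given i.i.d. samples $X^{(1)},\dots,X^{(n)}$ from $P$, the moment matching estimator is

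$$Q=P^{\widehat\mu},\qquad \widehat\mu_e=\frac1n\sum_{l=1}^nY_e^{(l)}.\tag{II.3}$$

This is the maximum likelihood estimator, denoted $\Pi_{\mathsf T}(\widehat P)$ in [5].

*b) Divergence:* Logarithms are natural, and $D(R\|P)=\sum_xR(x)\log\frac{R(x)}{P(x)}$. We use three standard facts. Applying the same function to both distributions does not increase $D$ (data processing). The divergence between two product distributions is the sum of the divergences between their factors (additivity). Finally, $2\,d_{\mathsf{TV}}(P,R)^2\le D(R\|P)$ (Pinsker's inequality).

## III. Main Result

**Theorem III.1.** *Let $P$ be any model (I.2), let $Q$ be given by (II.3), and let $\eta>0$. With probability at least $1-p^2e^{-n\eta^2}$,*

$$\mathcal L^{(k)}(P,Q)\le\sqrt{k-1}\;\eta\qquad\text{for all }1\le k\le p .$$

*In particular, for $0<\delta<1$, this holds with probability at least $1-\delta$ when $n\ge2\eta^{-2}\log(p/\delta)$.*

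This contains [5, Theorem IV.1]. The bound in expectation follows with an explicit constant.

**Corollary III.2.** *For $1\le k\le p$,*

$$\mathbb E\big[\mathcal L^{(k)}(P,Q)\big]\le\sqrt{\frac{(k-1)(1+2\log p)}{n}} .$$

Indeed, by the theorem the second moment of the loss is at most $(k-1)\int_0^\infty\min\{1,p^2e^{-nt}\}\,dt=(k-1)(1+2\log p)/n$.

The matching converse is [5, Theorem IV.3], which we state with explicit constants.

**Theorem III.3** (Necessary number of samples)**.** *Let $2\le k\le p$, $0<\eta<1/144$ and $n<10^{-5}\eta^{-2}\max\{k,\log p\}$. For every estimator $\psi$ there is a model (I.2) on $\mathsf T$ under which $\mathcal L^{(k)}(P,\psi)\ge\eta$ with probability greater than $1/2$.*

Section IV is the entire proof of Theorem III.1 and does not use the appendices. Appendix A proves the converse, for completeness, by the usual packing method. Appendix B extends the upper bound to external fields and larger alphabets.

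## IV. Proof of the Main Result

### A. Event of interest

For any distribution $R$ on $\{-1,+1\}^p$, let $d_{ij}(R)$ be the KL divergence of the law of the single sign $X_iX_j$ under $R$ from its law under $P$.

**Definition IV.1.** Let $\mathsf E(\eta)$ be the event that $d_{ij}(Q)\le\eta^2$ for all $i\ne j$.

Theorem III.1 is the combination of the next two lemmas.

**Lemma IV.2.** *On $\mathsf E(\eta)$, we have $\mathcal L^{(k)}(P,Q)\le\sqrt{k-1}\,\eta$ for all $1\le k\le p$.*

**Lemma IV.3.** *$\mathbb P[\mathsf E(\eta)]\ge1-p^2e^{-n\eta^2}$.*

### B. The subtree spanned by $\mathcal S$ (Proof of Lemma IV.2)

Fix $\mathcal S$ with $1\le|\mathcal S|\le k$, and a node $s\in\mathcal S$. Take the smallest subtree containing $\mathcal S$, and cut it at the nodes of $\mathcal S$ and at its branch points. It falls into at most $2(k-1)$ edge-disjoint paths. Indeed, there are none when $\mathcal S=\{s\}$, and adding a node to $\mathcal S$ attaches at most one new path and splits at most one old path in two.

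If one of these paths has ends $u$ and $v$, then $X_uX_v$ is the product of the edge signs along it. By (II.2), these products and $X_s$ are independent under both $P$ and $Q$, and $X_s$ is uniform under both. Together they determine $X_{\mathcal S}$, because each node of $\mathcal S$ is joined to $s$ by a chain of the paths. Pinsker's inequality, data processing and additivity now give, on $\mathsf E(\eta)$,

$$2\,d_{\mathsf{TV}}(P_{\mathcal S},Q_{\mathcal S})^2\le D(Q_{\mathcal S}\|P_{\mathcal S})\le\sum_{\text{paths }(u,v)}d_{uv}(Q)\le2(k-1)\eta^2.\qquad\square$$

### C. Concentration by conditioning (Proof of Lemma IV.3)

**Lemma IV.4.** *Conditionally on $Q$, each sample $X^{(l)}$ has distribution $Q$.*

*Proof.* Fix a node $s$, and arrange the data in a table whose $l$-th row is $(X_s^{(l)},(Y_e^{(l)})_{e\in\mathcal E})$. By (II.2), the columns are independent and each has i.i.d. entries. Conditioning on $Q$ means fixing the average $\widehat\mu_e$ of each edge column. Each of these constraints involves one column only, so the columns remain independent and $X_s^{(l)}$ remains uniform. By symmetry, the entries of column $e$ all have the same conditional mean, which must be $\widehat\mu_e$. So each row satisfies (II.2) with $\widehat\mu$ in place of $\mu$. $\square$

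*Proof of Lemma IV.3.* Fix $i\ne j$. The divergence $d_{ij}(R)$ is a convex function of the number $\mathbb E_R[X_iX_j]$, so the values of this number for which $d_{ij}(R)>\eta^2$ form at most two intervals. Let $I$ be one of them, and let $\mathsf B$ be the event that $\mathbb E_Q[X_iX_j]\in I$. The complement of $\mathsf E(\eta)$ is a union of at most $p(p-1)$ such events. It therefore suffices to show that $\mathbb P[\mathsf B]\le e^{-n\eta^2}$.

Assume $\mathbb P[\mathsf B]>0$, and define the nonrandom distribution $R(x)=\mathbb E[Q(x)\mid\mathsf B]$. An average of points of $I$ lies in $I$, so $\mathbb E_R[X_iX_j]\in I$. By data processing, $D(R\|P)\ge d_{ij}(R)>\eta^2$.

By Lemma IV.4, each sample has distribution $R$ conditionally on $\mathsf B$. Unconditionally, the likelihood ratio $\Lambda=\prod_{l=1}^nR(X^{(l)})/P(X^{(l)})$ is nonnegative and has mean 1. Hence, by Jensen's inequality,

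$$n\eta^2<nD(R\|P)=\mathbb E[\log\Lambda\mid\mathsf B]\le\log\mathbb E[\Lambda\mid\mathsf B]\le\log\frac1{\mathbb P[\mathsf B]} .\qquad\square$$

This completes the proof of Theorem III.1.

## Appendix A: Proof of Theorem III.3

Suppose that $M$ models $P^\mu$, all with Euclidean norm $\|\mu\|\le r<1$, are pairwise at least $2\eta$ apart in $\mathcal L^{(k)}$. The $M$ events $\{\mathcal L^{(k)}(P^\mu,\psi)<\eta\}$ are disjoint, so one of them has probability at most $1/M$ when the samples are uniform. The density of $n$ samples from $P^\mu$ relative to uniform samples has second moment $\prod_e(1+\mu_e^2)^n\le e^{nr^2}$. By Cauchy–Schwarz, that event has probability at most $(e^{nr^2}/M)^{1/2}$ under its own model. This is less than $1/2$ if $nr^2<\log(M/4)$. Under the hypothesis on $n$, one of the following two families satisfies this condition.

*a) Case 1, $\log p\ge k$:* Let $\mu$ have exactly one nonzero entry, with value in $\{4\eta,8\eta,\dots,32\eta\}$. Two such vectors differ by at least $4\eta$ on some edge, and the marginals on that edge are then at least $2\eta$ apart. Here $r=32\eta$ and $M/4=2(p-1)\ge p$.

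*b) Case 2, $\log p<k$:* Let $\mu$ be supported on the $k-1$ edges of a subtree with $k$ nodes, and let it range over a maximal $18\eta$-separated subset of the ball of radius $r=144\eta$. Comparing volumes gives $M\ge8^{k-1}$, so $M/4\ge2^{k/2}$.

To check the separation, take two members $\mu\ne\nu$ and put $\Delta=\|\mu-\nu\|$. For uniform $y\in\{-1,+1\}^{k-1}$, define

$$g=\prod_e(1+\mu_ey_e)-\prod_e(1+\nu_ey_e),\qquad Z=\frac1\Delta\sum_e(\mu_e-\nu_e)y_e .$$

Then $\mathbb E[gZ]=\Delta$ and $\mathbb EZ^4\le3$. Orthogonality of the monomials in $y$ and the telescoping bound $\|\mu^{\otimes j}-\nu^{\otimes j}\|\le j\Delta$ give $\mathbb Eg^2\le\sum_{j\ge1}(j\Delta)^2/j!\le6\Delta^2$. Applying Cauchy–Schwarz twice,

$$\Delta^2\le\mathbb E|g|\,\big(\mathbb Eg^2\;\mathbb EZ^4\big)^{1/2}\le\sqrt{18}\,\Delta\,\mathbb E|g| .$$

The $k-1$ edge signs are functions of $k$ nodes, so $\mathcal L^{(k)}(P^\mu,P^\nu)\ge\frac12\mathbb E|g|\ge\Delta/9\ge2\eta$. $\square$

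## Appendix B: External Fields and Larger Alphabets

With an external field the edge signs are in general dependent, so the product lemma of [5] does not apply. The conditioning argument still does.

**Proposition B.1.** *Let $P$ be a positive distribution that factorizes on $\mathsf T$, with each variable taking $a$ values. Let $Q$ be the distribution that factorizes on $\mathsf T$ and has the empirical edge marginals. If $n\ge a^2\eta^{-2}\log(a^2p^2/\delta)$, then with probability at least $1-\delta$ we have $\mathcal L^{(k)}(P,Q)\le\sqrt k\,\eta$ for all $k$.*

For Ising models with arbitrary external fields, $16\eta^{-2}\log(p/\delta)$ samples therefore suffice.

*Proof.* We first check that Lemma IV.4 still holds. Number the nodes so that each $i>1$ has a parent $\pi(i)<i$. Fixing $Q$ means fixing the table of counts on every edge. The likelihood depends only on these counts, so given $Q$ the data array $(X_i^{(l)})$ is uniform among the arrays that have them.

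Build such an array one column at a time. Column 1 is any arrangement of its prescribed values. Column $i$ is obtained by arranging, for each value $b$, a prescribed multiset among the rows that have $b$ in column $\pi(i)$. The number of choices does not depend on the earlier columns, so uniform choices produce a uniform array. A given row thus receives $x_1$ with probability $Q(x_1)$, and then each $x_i$ with probability $Q(x_i\mid x_{\pi(i)})$. Its distribution is $Q$.

Next, let $\phi(q,w)=q\log(q/w)-q+w$, which is nonnegative and convex in $q$. For every distribution $R$,

$$D(R\|P)\ge D(R_{ij}\|P_{ij})=\sum_{z}\phi\big(R_{ij}(z),P_{ij}(z)\big),$$

where $z$ runs over the $a^2$ pairs of values. The proof of Lemma IV.3 applies to each summand, with the number $R_{ij}(z)$ in place of $\mathbb E_R[X_iX_j]$ and with threshold $\eta^2/a^2$. Hence, except with probability $a^2p^2e^{-n\eta^2/a^2}\le\delta$, we have $D(Q_{ij}\|P_{ij})\le\eta^2$ for all $i\ne j$.

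Finally, orient the paths of Section IV-B away from $s$, and let $\mathcal W\supseteq\mathcal S$ consist of $s$ and their ends. Summing out the other nodes gives $P_{\mathcal W}(x)=P(x_s)\prod_{(u,v)}P(x_v\mid x_u)$, and likewise for $Q$. By the chain rule,

$$D(Q_{\mathcal W}\|P_{\mathcal W})=D(Q_s\|P_s)+\sum_{(u,v)}\big[D(Q_{uv}\|P_{uv})-D(Q_u\|P_u)\big]\le(2k-1)\eta^2 .$$

Data processing and Pinsker's inequality finish the proof. $\square$
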